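# THE OPTIMAL TWIST OF A COLUMN

Claude

*Autonomous unpublished manuscript*

A sufficient condition for global optimality is derived for the problem of turning the cross-sections of an Euler–Bernoulli column about its axis so as to maximize the buckling load. For a clamped–hinged or clamped–guided column whose principal stiffnesses are distinct and bounded away from zero, the best twist is unique up to rotation. It consists of one quarter turn, with possibly an infinitely fast twist near the ends. A uniform bar clamped at both ends, with distinct but sufficiently close stiffnesses, has instead a right-handed and a left-handed optimum. As an application, the strongest clamped–hinged and clamped–guided columns of given length and volume are characterized among all columns with convex sections.

## 1. INTRODUCTION

The design of the strongest column is the model problem of eigenvalue optimization. Keller [5] solved it for hinged ends and convex cross-sections, the best section being the equilateral triangle. Tadjbakhsh and Keller [10] took up other supports under the assumption that all sections are similar and similarly oriented. The same assumption underlies the bimodal design of Olhoff and Rasmussen [7], the analyses of Cox and Overton [3] and Egorov [4], and the application given by Liu and Rubio [6] of their abstract necessary condition. Sections with two independent dimensions in fixed planes were considered in [2].

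A column can, however, be strengthened merely by turning its sections. This goes back to Ziegler [11], and loads for a constant rate of twist are computed in [9]. The search for the best twist is a nonconvex problem with a multiple eigenvalue, and first order conditions cannot settle it. For example, an infinitely fast twist is always stationary, although we shall see that it need not be optimal.

Our aim is to supplement the condition of [6] by a dimension count which makes it sufficient for global optimality. With it we find the optimal twist of clamped–hinged and clamped–guided columns (Theorem 3.1). The optimum has fixed principal planes. This property fails for a uniform, weakly anisotropic bar clamped at both ends (Theorem 3.2). We then remove the assumption of [10] for the first two supports, and find that no column with similar sections is optimal (Theorem 4.1). To our knowledge these results are new. The use of the bending moment and of Hölder's inequality comes from [5] and [10], and the dimension count is modelled on Courant's nodal domain argument.

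We identify the plane of the sections with $\mathbb C$, and denote its Euclidean product by a dot. A column is a measurable field $B(x)$, $0<x<1$, of positive definite real $2\times2$ stiffness matrices. Its compliance is $R=B^{-1}$ and its buckling load is

$$\lambda=\inf_v\ \int_0^1 Bv''\cdot v''\,\mathrm dx\Big/\int_0^1|v'|^2\,\mathrm dx .$$

Here $v\ne0$ ranges over the functions in $W^{2,1}((0,1);\mathbb C)$ satisfying the conditions in the table below, where H, C, F and G stand for hinged, clamped, free and guided.

Let $b_1(x)\ge b_2(x)$ be the principal stiffnesses, and put

$$\rho=\tfrac12(b_2^{-1}+b_1^{-1}),\qquad c=\tfrac12(b_2^{-1}-b_1^{-1}),$$

so that $0\le c<\rho$. If the weak direction makes the angle $\varphi(x)$ with the real axis, then

$$Rm=\rho m+F\bar m,\qquad F=c\,e^{2i\varphi}.$$

Keeping $\rho$ and $c$ fixed, we write $\lambda(F)$ for the load and consider the optimal twist problem

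$$\sup_{F\in U_{ad}}\lambda(F),\qquad U_{ad}=\{F:\ |F|\le c\ \text{a.e.}\}.\tag{OTP}$$

For bounded $\rho$, the set $U_{ad}$ is the weak star closure of the designs with smooth $\varphi$. Moreover $\lambda$ is weak star continuous, by Lemma 2.1 and the compact imbedding $H^1\subset C[0,1]$. Thus (OTP) has the same value as the problem for smooth twists.

The value $F=0$ represents an infinitely fast twist, and a jump from $c$ to $-c$ is a quarter turn. A rigid rotation replaces $F$ by $e^{i\gamma}F$ with $\gamma$ constant, and a reflection replaces it by $\bar F$. A column has *fixed principal planes* if $F$ is real after a rigid rotation.

## 2. THE OPTIMALITY CONDITION

We first recall the formulation in terms of the bending moment. Put

$$Q_0(m)=\int_0^1 m'^2,\qquad Q_1(m)=Q_0(m)-\Big(\int_0^1m'\Big)^2 .$$

To each support we attach a space $S\subset H^1(0,1)$ of real functions, a form $Q\ge0$ on $S$, and its kernel $K$.

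| Support | Conditions on $v$ | Conditions defining $S$ | $Q$ | $K$ |
|---|---|---|---|---|
| HH | $v(0)=v(1)=0$ | $m(0)=m(1)=0$ | $Q_0$ | $\{0\}$ |
| CF | $v(0)=v'(0)=0$ | $m(1)=0$ | $Q_0$ | $\{0\}$ |
| CG | $v(0)=v'(0)=v'(1)=0$ | none | $Q_0$ | span$\{1\}$ |
| CH | $v(0)=v'(0)=v(1)=0$ | $m(1)=0$ | $Q_1$ | span$\{1-x\}$ |
| CC | $v=v'=0$ at both ends | none | $Q_1$ | span$\{1,x\}$ |

The number $d=\dim K$ is the degree of static indeterminacy. The boundary conditions belonging to $(S,Q)$ are

- $m'(0)=m'(1)=0$ for CG;
- $m'(0)+m(0)=m(1)=0$ for CH;
- $m'(0)=m'(1)=m(1)-m(0)$ for CC.

For a real space $Y$ let $Y_{\mathbb C}=Y+iY$. For complex functions we put $Q(m)=Q(\operatorname{Re}m)+Q(\operatorname{Im}m)$, $N(m,n)=\int Rm\cdot n$ and $N(m)=N(m,m)$.

**Lemma 2.1.** (a) If for every $m\in S_{\mathbb C}$ there is $\ell\in K_{\mathbb C}$ with $\Lambda N(m+\ell)\le Q(m)$, then $\lambda\ge\Lambda$.

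(b) If $R$ is bounded, then $\lambda$ is the minimum of $Q/N$ on the $N$-orthogonal complement of $K_{\mathbb C}$ in $S_{\mathbb C}$. Equivalently, it is the least positive eigenvalue of $-m''=\lambda Rm$ under the boundary conditions of $(S,Q)$.

*Proof.* Given an admissible $v$, every function $m=v-v(1)+\ell$ with $\ell\in K_{\mathbb C}$ lies in $S_{\mathbb C}$ and satisfies $Q(m)=\|v'\|_2^2=-\int m\cdot v''$. Hence $\|v'\|_2^4\le N(m)\int Bv''\cdot v''$. This gives (a) and one inequality in (b).

Conversely, if $m$ is $N$-orthogonal to $K_{\mathbb C}$, there is an admissible $v$ with $v''=Rm$. Then
$$\lambda\|v'\|_2^2\le N(m)=-\int m'\cdot v'\le Q(m)^{1/2}\|v'\|_2,$$
so that $\lambda N(m)\le Q(m)$. □

We now state the optimality condition, in which $\rho$ may be unbounded. For a measurable function $t\ge0$ put $V_1=\rho-ct$ and $V_2=\rho-c/t$, with $V_2=0$ where $t=0$.

**Theorem 2.1.** Let $\Lambda>0$, and let $Y_1,Y_2$ be finite-dimensional subspaces of $S$, the elements of $Y_2$ vanishing where $t=0$. Suppose that

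$$V_jy^2\in L^1,\qquad Q(y)\le\Lambda\int V_jy^2\qquad(y\in Y_j,\ j=1,2),\tag{2.1}$$

and that $\dim Y_1+\dim Y_2>2d$. Then $\lambda(F)\le\Lambda$ for every $F\in U_{ad}$.

If $\lambda(F)=\Lambda$, there are $y_j\in(Y_j)_{\mathbb C}$, not both zero, such that

$$|y_2|=t|y_1|,\qquad F\,\overline{y_1y_2}=-c|y_1y_2|\qquad\text{a.e. on }\{c>0\},\tag{2.2}$$

and, on every open interval on which $\rho$ is bounded,

$$-y_1''=\Lambda(\rho y_1+F\bar y_2),\qquad -y_2''=\Lambda(\rho y_2+F\bar y_1).\tag{2.3}$$

*Proof.* The idea is to test with two moments whose joint energy has a lower bound independent of the twist. For $y_j\in(Y_j)_{\mathbb C}$ put $m=y_1+y_2$ and $n=i(y_1-y_2)$. Then $Q(m)+Q(n)=2Q(y_1)+2Q(y_2)$. Since $m^2+n^2=4y_1y_2$, we also have

$$\tfrac12(Rm\cdot m+Rn\cdot n)=V_1|y_1|^2+V_2|y_2|^2+e,\tag{2.4}$$

where $e=0$ on $\{t=0\}$, and elsewhere

$$e=\frac ct\big(t|y_1|-|y_2|\big)^2+2\big(c|y_1y_2|+\operatorname{Re}(F\,\overline{y_1y_2})\big)\ge0 .$$

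Suppose that $\lambda(F)\ge\Lambda$. Let $\chi_k=\min(1,k/\rho)$. The bounded compliance $\chi_kR$ has load at least $\lambda(F)$. If $N_k$ denotes its form, Lemma 2.1 shows that $H_k=Q-\lambda(F)N_k$ is nonnegative on the $N_k$-orthogonal complement of $K_{\mathbb C}$.

Requiring both $m$ and $n$ to lie in this complement imposes $4d$ real linear conditions on a space of real dimension greater than $4d$. Choose a solution $(y_1^k,y_2^k)$ of unit norm, with moments $m_k,n_k$. Along a subsequence it converges to some $(y_1,y_2)\ne0$.

Put $P=\int(V_1|y_1|^2+V_2|y_2|^2)$. Then $P\ge0$ by (2.1), and $P+\int e>0$ by (2.4). Dominated convergence, Fatou's lemma and (2.1) give

$$0\le\limsup_k\ \tfrac12\big(H_k(m_k)+H_k(n_k)\big)\le\Lambda P-\lambda(F)\Big(P+\int e\Big).$$

Consequently $e=0$ and $\lambda(F)=\Lambda$. This proves the bound and (2.2). It also shows that $H_k(m_k)$ and $H_k(n_k)$ tend to zero.

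Let $\zeta$ be a complex test function supported in an interval where $\rho$ is bounded. Let $\zeta_k$ be $\zeta$ minus its $N_k$-projection on $K_{\mathbb C}$. Then

$$H_k(m_k,\zeta)^2=H_k(m_k,\zeta_k)^2\le H_k(m_k)\,Q(\zeta)\to0 .$$

Thus $-m''=\Lambda Rm$ on that interval. The same holds for $n$, and (2.3) follows. □

**Remark 2.1.** At a double eigenvalue, the necessary condition of [6] asks for two modes $m,n$ with $F\,\overline{(m^2+n^2)}=-c|m^2+n^2|$. This is the second relation in (2.2). It always holds at $F=0$, with $n=im$. The additional information in Theorem 2.1 is the dimension count.

For $d=1$ the count is supplied by nodal intervals.

**Lemma 2.2.** Let the support be CG or CH, let $\Lambda>0$, and let $F\in U_{ad}$ be real. Let $f\not\equiv g$ be real functions in $W^{2,1}(0,1)$ which satisfy the boundary conditions and

$$-f''=\Lambda(\rho+F)f,\qquad -g''=\Lambda(\rho-F)g,\qquad F(f^2-g^2)=-c|f^2-g^2|.\tag{2.5}$$

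Suppose that each has exactly one zero in $(0,1)$, where it passes from positive to negative values. Suppose also that $\rho$ is bounded near every other point of $(0,1)$, and that $c>0$ a.e. on $\{f^2\ne g^2\}$. Then there are $0\le x_0<\xi<x_1\le1$ such that $F$ or $-F$ equals

$$0\ \text{ on }(0,x_0),\qquad -c\ \text{ on }(x_0,\xi),\qquad c\ \text{ on }(\xi,x_1),\qquad 0\ \text{ on }(x_1,1).\tag{2.6}$$

Within $(0,1)$, the only zero of $f+g$ is $\xi$, and $\{f\ne g\}=(x_0,x_1)$. Every $G\in U_{ad}$ has $\lambda(G)\le\Lambda$, and equality implies that $G$ is a rigid rotation of $F$.

*Proof.* Let $\ell>0$ span $K$. The function $f'\ell-f\ell'$ vanishes at both ends, and its derivative $f''\ell$ is first negative and then positive. Hence $(f/\ell)'<0$ on $(0,1)$, and likewise $(g/\ell)'<0$. Therefore $z=f+g$ has a single interior zero $\xi$, which is simple.

Put $w=f-g$ and $W=f'g-fg'$. Then $W'=-2\Lambda Ffg$, $W(0)=W(1)=0$, and $W=fw'$ at the zeros of $w$.

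Suppose that a component $(\alpha,\beta)$ of $\{w\ne0\}\cap(0,1)$ lies to the left of $\xi$. Exchanging $f,g$ and changing the sign of $F$ if necessary, we may assume $w>0$ on it. Since $f(\beta)=g(\beta)\ge0$, both functions are positive on $(\alpha,\beta)$. There $F=-c$, so that $W'>0$ a.e. This contradicts $W(\alpha)\ge0\ge W(\beta)$.

On a component to the right of $\xi$ with $w>0$, we have similarly $f,g<0$, $F=c$ and $W'<0$. This contradicts $W(\alpha)\le0\le W(\beta)$. Thus there is just one component $(x_0,x_1)$, and it contains $\xi$. Now

$$-z''=\Lambda(\rho z+Fw),\qquad -w''=\Lambda(\rho w+Fz),\qquad Fzw=-c|zw|,$$

and (2.6) follows.

Take $t=|w|/|z|$, so that $-zz''=\Lambda V_1z^2$ and $-ww''=\Lambda V_2w^2$. Let $Y_1$ be spanned by the positive and negative parts of $z$, and $Y_2$ by $w$. Integration by parts gives equality in (2.1). Since $2+1>2d$, Theorem 2.1 applies.

If $\lambda(G)=\Lambda$, then $y_1$ is $C^1$ near $\xi$ by (2.3), because $f(\xi)g(\xi)\ne0$. So $y_1$ and $y_2$ are constant multiples of $z$ and $w$. By (2.2) the constants have the same nonzero modulus, and $G=e^{i\gamma}F$ on $(x_0,x_1)$. Outside this interval the second equation in (2.3) gives $G=0$. □

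## 3. THE OPTIMAL TWIST

The answer to (OTP) depends on $d$. Part (i) below expresses the familiar role of the harmonic mean of $b_1$ and $b_2$ (cf. [9], [11]), and is included for comparison.

**Theorem 3.1.** Let $\rho$ be bounded and $c>0$ a.e.

(i) For HH and CF the only solution of (OTP) is $F=0$.

(ii) For CG and CH the problem has a solution, unique up to rigid rotation. It has the form (2.6), it has modes $f,g$ as in Lemma 2.2, and its load is strictly greater than $\lambda(0)$.

*Proof.* For (i), apply Theorem 2.1 with $t=0$, $\Lambda=\lambda(0)$, $Y_2=\{0\}$, and $Y_1$ spanned by the first eigenfunction for the weight $\rho$. In the case of equality, (2.3) gives $F=0$.

For (ii), we first optimize among real designs. For real $F\in U_{ad}$ let $\mu(F)$ be the least positive eigenvalue of the scalar problem with weight $\rho+F$. It is the second eigenvalue of a Sturm–Liouville problem with separated conditions. Hence it is simple and its eigenfunction has one interior zero. We have $\lambda(F)=\min\{\mu(F),\mu(-F)\}$, and by weak star compactness this attains a maximum $\Lambda$ at some real $F$.

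We claim that $\Lambda>\mu(0)$. Let $0=\mu_0<\mu_1<\dots$ be the eigenvalues for the weight $\rho$, with eigenfunctions $f_k$ orthonormal in $L^2(\rho\,\mathrm dx)$. If $h\rho/c$ is bounded and $(hf_1,f_1)=0$, the perturbation formula for a simple eigenvalue reads

$$\mu(\pm\tau\rho h)=\mu_1+\tau^2\mu_1^2\sum_{k\ne1}\frac{(hf_1,f_k)^2}{\mu_1-\mu_k}+O(\tau^3).$$

Since $cf_1\ne0$ a.e., such functions $hf_1$ are dense in the orthogonal complement of $f_1$. The sum is positive when $hf_1$ is close to $f_0$, which proves the claim.

The derivative of $\mu$ in a direction $h$ is a negative multiple of the integral of $h$ against the squared eigenfunction. No admissible direction can increase all active eigenvalues to first order. By separation, as in [6], there are therefore multiples $f,g$ of the eigenfunctions for $\mu(F),\mu(-F)$, not both zero, such that

$$\int(G-F)(f^2-g^2)\ge0\qquad\text{for all real }G\in U_{ad}.$$

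The multiple is zero for an eigenvalue exceeding $\Lambda$. Thus (2.5) holds.

If $f$ or $g$ were zero, then $F\equiv c$ or $F\equiv-c$, and $\Lambda\le\mu(c)\le\mu(0)$. So both are nonzero, and we take them positive near $0$. If $f\equiv g$, then $F=0$, which is also excluded. Lemma 2.2 now shows that $F$ is optimal among all complex designs, and gives its form and uniqueness. □

For $d=2$ the reduction to fixed planes fails even for a uniform bar.

**Theorem 3.2.** There is $\varepsilon_0>0$ with the following property. Let the support be CC, and let $\rho,c$ be constants with $0<c/\rho<\varepsilon_0$. Then (OTP) has exactly two solutions up to rigid rotation, and they are mirror images. Each has $|F|=c$, and its angle $\varphi$ is the sum of two quarter-turn jumps and a $C^1$ function with nowhere vanishing derivative. In particular no optimal design has fixed principal planes.

*Proof.* We construct a stationary design and then apply Theorem 2.1. Rescale so that the interval is $(-\pi,\pi)$, $\rho=1$ and $c=\varepsilon$. The boundary condition becomes $m'(\pi)=0$ for even functions and $\pi m'(\pi)=m(\pi)$ for odd ones.

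*Step 1. A boundary value problem.* Put $\delta=\varepsilon^2$. For parameters $(\Lambda,\xi,\eta,\kappa)$ consider on $[0,\pi]$ the system

$$z''+\Lambda z=\Lambda\delta sr,\qquad p''+\Lambda p=\Lambda sz\,p/r,\qquad q''+\Lambda q=\Lambda sz\,q/r,\tag{3.1}$$

where $s=\operatorname{sgn}(\xi-x)$ and $r=(p^2+\eta q^2)^{1/2}$. The initial values are

$$z(0)=q'(0)=1,\qquad p(0)=\tfrac12-\kappa,\qquad z'(0)=p'(0)=q(0)=0.$$

We wish to solve

$$z'(\pi)=0,\qquad z(\xi)=0,\qquad p'(\pi)=0,\qquad \pi q'(\pi)-q(\pi)=0.\tag{3.2}$$

Define $u=\frac12(\cos x+x\sin x)$ on $[0,\pi/2]$, and extend it by $u(\pi-x)=u(x)$. Then $u''+u=|\cos x|$, $u'(0)=u'(\pi)=0$, and $u>\frac12$ on $(0,\pi)$. For $\delta=\eta=0$, $\Lambda=1$, $\xi=\pi/2$ and $0\le\kappa<\frac12$, the solution of (3.1) is

$$z=\cos x,\qquad p=u-\kappa\cos x>0,\qquad q=p(0)\,p\int_0^xp^{-2}.$$

The first three equations in (3.2) hold. The left side of the fourth equals $(\pi-I(\kappa))\,p(0)/p(\pi)$, where $I(\kappa)=\int_0^\pi(p(\pi)/p)^2$.

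We have $I(0)<\pi$, and $I\to\infty$ as $\kappa\to\frac12$. Also $I'>0$, because $\partial_\kappa(p(\pi)/p)=(u+\frac12\cos x)/p^2$. Hence $I(\kappa_0)=\pi$ for one $\kappa_0\in(0,\frac12)$. Denote the corresponding functions by $p_0,q_0$. Since $q_0/p_0$ increases from zero,

$$D=-\tfrac12\int_0^\pi|\cos x|\cos x\,(q_0/p_0)^2\,\mathrm dx>0 .$$

Near this solution the left sides of (3.2) are smooth in $(\delta,\Lambda,\xi,\eta,\kappa)$, being obtained by composing two smooth flows. Their Jacobian with respect to $(\Lambda,\xi,\eta,\kappa)$ at this solution is triangular, with diagonal

$$\pi/2,\qquad-1,\qquad-D,\qquad-I'(\kappa_0)\,p_0(0)/p_0(\pi).$$

For the third entry we used $p'(\pi)=-\int_0^\pi|\cos x|\cos x\,(p/r)\,\mathrm dx$, which holds when $\delta=0$, $\Lambda=1$ and $\xi=\pi/2$.

The implicit function theorem now gives a solution of (3.2) for small $\delta$, within $O(\delta)$ of $(1,\pi/2,0,\kappa_0)$. For this solution $p>0$ and $\operatorname{sgn}z=s$.

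*Step 2. The parameter $\eta$ is positive.* Multiply the first equation in (3.1) by $|\cos x|$ and integrate. This gives

$$2z(\pi/2)=\delta\int_0^\pi p_0\cos x\,\mathrm dx+O(\delta^2)=-\tfrac\pi2\kappa_0\delta+O(\delta^2).$$

Thus $\xi<\pi/2$ for small $\varepsilon>0$.

Let $\mu_\pm$ be the least positive Neumann eigenvalues on $(0,\pi)$ for the weights $1\mp\varepsilon s$. They would coincide, by reflection, if $\xi$ were $\pi/2$. Strict monotonicity in the weight therefore gives $\mu_+<\mu_-$. Their eigenfunctions $f_\pm$, normalized by $f_\pm(0)=1$, tend uniformly to $\cos x$ as $\varepsilon\to0$.

From (3.1) and $r-p=\eta q^2/(r+p)$ we obtain

$$(z\pm\varepsilon p)''+\Lambda(1\mp\varepsilon s)(z\pm\varepsilon p)=\Lambda\varepsilon\eta\,\frac{sq^2}{r+p}\Big(\varepsilon\mp\frac zr\Big).$$

Integration against $f_\pm$ yields $(\Lambda-\mu_\pm)(\pi/2+o(1))=\varepsilon\eta(\pm D+o(1))$. Hence

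$$0<\mu_--\mu_+=\varepsilon\eta\,\big(4D/\pi+o(1)\big),$$

and $\eta>0$.

*Step 3. Optimality.* Extend $z,p,s$ as even functions and $q$ as an odd function. Put

$$w=\varepsilon(p+i\sqrt\eta\,q),\qquad F=-\varepsilon s\,w/|w|.$$

Since $(\arg w)'=\sqrt\eta\,p(0)/r^2>0$, this design has the form stated in the theorem.

The pair $(z,w)$ satisfies (2.3) and the boundary conditions. So $z+w$ and $i(z-w)$ are eigenfunctions for $F$ with eigenvalue $\Lambda=1+O(\varepsilon^2)$, and they are independent over $\mathbb R$. For $F=0$ the positive eigenvalues are $1,1$, followed by numbers greater than $2$. The third positive eigenvalue for our $F$ therefore exceeds $2/(1+\varepsilon)$. Consequently $\lambda(F)=\Lambda$.

Take $t=|w|/|z|$. Let $Y_1$ be spanned by the restrictions of $z$ to its three nodal intervals. Since $z'(\pm\pi)=0$, every $y\in Y_1$ satisfies $Q(y)\le\int y'^2=\Lambda\int V_1y^2$. Let $Y_2$ be spanned by $p$ and $q$. Its elements solve $-y''=\Lambda V_2y$ with the boundary conditions, so they give equality in (2.1). As $3+2>2d$, Theorem 2.1 shows that $F$ is optimal.

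Let $G$ be any optimal design, with $y_1,y_2$ as in Theorem 2.1. By (2.3), $y_1$ is $C^1$, so $y_1=\alpha z$ for a constant $\alpha$. By (2.2), $\alpha\ne0$ and $|y_2|=|\alpha w|$. Since $p^2,pq,q^2$ are linearly independent, $y_2$ is a constant multiple of $w$ or of $\bar w$. Then (2.2) gives $G=e^{i\gamma}F$ or $G=e^{i\gamma}\bar F$. These two families are different because $\arg w$ is continuous and not constant. □

## 4. SOME APPLICATIONS

We begin with a case in which the optimal twist is explicit.

**Proposition 4.1.** Let the support be CG and let $b_1>b_2$ be constants. The optimal twist is one quarter turn at the midpoint. Its load $\Lambda$ satisfies

$$k_1\tan(k_1/2)+k_2\tan(k_2/2)=0,\qquad k_j=(\Lambda/b_j)^{1/2},\qquad k_1<\pi<k_2<2\pi.$$

As $b_1\to\infty$ it tends to $4\pi^2b_2$, which is twice the limit of $\lambda(0)$.

*Proof.* For this design the two modes have the same eigenvalue $\Lambda\in(\pi^2b_2,\pi^2b_1)$, and we may take $g(x)=-f(1-x)$. As in Lemma 2.2, $f'$ and $g'$ are negative on $(0,1)$, which forces $k_2<2\pi$. On $[0,\frac12]$ we can write

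$$f=\frac{\cos k_1x}{\cos(k_1/2)},\qquad g=-\frac{\cos k_2x}{\cos(k_2/2)}.$$

The relation $f'(\frac12)=g'(\frac12)$ is the stated equation. It implies $\cos(k_1/2)<|\cos(k_2/2)|$, and hence $f>g$ on $[0,\frac12]$. Also $f>1>-g$ on $[0,\frac12)$. By symmetry (2.5) holds on the whole interval, and Lemma 2.2 applies.

Finally, as $b_1\to\infty$ we have $k_1\to0$, $k_2\to2\pi$ and $\lambda(0)=\pi^2/\rho\to2\pi^2b_2$. □

**Remark 4.1.** The end intervals in (2.6) can be nonempty. Consider a uniform CH bar and let $c/\rho\to0$. After normalization both modes tend to $m=\sin k(1-x)$, where $\tan k=k$ and $\pi<k<3\pi/2$, and $\xi$ tends to its zero $a$. If $(x_0,x_1)=(0,1)$ along a sequence, the identity $\int Ffg=0$ would give $\int_0^am^2=\int_a^1m^2$, which is false. Thus for small $c/\rho$ no design with $|F|=c$ attains the supremum.

We now let the sections themselves vary. Blaschke's inequality states that the centroidal inertia tensor of a plane convex body has determinant at most $(\text{area})^4/108$, with equality only for triangles (see [1], [8]). Every positive definite matrix is the inertia tensor of a triangle. After normalization, the search for the strongest column with arbitrary convex sections is therefore the problem

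$$\sup\Big\{\lambda:\ \int_0^1(\det B)^{1/4}\,\mathrm dx=1\Big\},\tag{SCP}$$

with triangular sections of area $(\det B)^{1/4}$. No bounds on $B$ are imposed.

Let the support be CG or CH, and put $S(a)=\{m\in S:m(a)=0\}$. Define

$$M(a_1,a_2)=\inf_{m_j\in S(a_j),\ m_1m_2\not\equiv0}\ \frac{Q(m_1)+Q(m_2)}{2\big(\int_0^1|m_1m_2|^{1/3}\big)^3}.\tag{4.1}$$

**Theorem 4.1.** For CG and CH, the supremum in (SCP) is attained and equals $\Lambda=\max_{[0,1]^2}M$. Every maximizing pair consists of two distinct points $a_1,a_2\in(0,1)$. For such a pair, (4.1) has a unique nonnegative minimizer for which $A=(m_1m_2)^{1/3}$ has integral $1$, and

$$-m_j''=\Lambda A/m_j\qquad\text{on }(0,1)\setminus\{a_j\}.\tag{4.2}$$

The solutions of (SCP) are exactly the rigid rotations of the columns

$$B=A^{-1}\operatorname{diag}(m_1^2,m_2^2)\tag{4.3}$$

obtained in this way. Their area is comparable to $|x-a_j|^{1/3}$ near $a_j$, and exactly one interior section is equilateral. In particular no column with mutually similar sections is optimal.

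*Proof.* We shall use Picone's inequality in the following form. Let $m\in S(a)$ be positive except at $a$ and, for CH, at $1$. Suppose that $-m''=\nu\sigma m$ off $a$, with $\nu,\sigma>0$, and that $m$ satisfies the boundary condition at each end where it is positive. Then

$$Q(y)\ge\nu\int\sigma y^2\qquad(y\in S(a)).\tag{4.4}$$

Indeed the difference equals $\int m^2((y/m)')^2$ when $y$ vanishes near the zeros of $m$, and such $y$ are dense.

*Step 1. Construction.* Functions vanishing near $a$ are dense in $S(a)$, so $M$ is upper semicontinuous and attains its maximum $\Lambda$. The form $Q$ is coercive on $S(a)$ except for CH with $a=1$, and in that case $M=0$. Hence $\Lambda>0$, and at a maximizing pair there is a nonnegative minimizer with $\int A=1$.

Adding a nonnegative $h\in S(a_j)$ to $m_j$ does not decrease the denominator in (4.1). Therefore $Q(m_j,h)\ge0$, and $m_j$ is concave on each side of $a_j$.

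The function $m_j$ cannot vanish on an interval. Otherwise, adding $\tau h$ to both functions, with $h\ge0$ supported there, would increase $\int A$ by at least a multiple of $\tau^{2/3}$ and the numerator by only $O(\tau)$. Nor can it vanish at an unconstrained end. At $0$, for instance, $h=(1-x/\tau)_+$ would give $Q(m_j,h)<0$.

Ordinary variations now yield (4.2) and the boundary conditions. By concavity $m_j$ is bounded below by a multiple of the distance to its zeros. Then (4.2) makes $m_j''$ integrable on each side of $a_j$, so $m_j$ is comparable to that distance.

Put $\rho_j=A/m_j^2$. By (4.4) and Lemma 2.1(a), the column (4.3) has load at least $\Lambda$. Its volume is $1$. If $(\tilde m_1,\tilde m_2)$ is another normalized nonnegative minimizer, then (4.4) and Hölder's inequality give

$$2\Lambda=\sum_jQ(\tilde m_j)\ge\Lambda\sum_j\int\rho_j\tilde m_j^2\ge2\Lambda\int A^{-2}\tilde m_1\tilde m_2\ge2\Lambda.$$

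Equality forces $\tilde m_1/m_1=\tilde m_2/m_2$ and $\tilde m_1\tilde m_2=A^3$, so $\tilde m_j=m_j$.

*Step 2. The upper bound.* Take any column of volume $1$, with data $\rho,c$, area $\tilde A$ and load $\lambda>0$. For $k\ge2$ apply Theorem 3.1 to the data $\chi_k\rho$ and $\chi_k\max(c,\rho/k)$, where $\chi_k=\min(1,k/\rho)$. We obtain a real design $\chi_k\rho h_k$ of load at least $\lambda$. Let $a_1^k,a_2^k$ be the zeros of its modes. By (4.4),

$$Q(y)\ge\lambda\int\chi_k\rho(1\pm h_k)y^2$$

on $S(a_1^k)$ and $S(a_2^k)$ respectively.

Along a subsequence $a_j^k\to a_j$ and $h_k\to h$ in the weak star sense, with $|\rho h|\le c$. Put $\sigma_{1,2}=\rho(1\pm h)$. For $y$ vanishing near $a_j$, replace $\chi_k$ by $\chi_i$ with $i\le k$, and let first $k$ and then $i$ tend to infinity. By density, $Q(y)\ge\lambda\int\sigma_jy^2$ on all of $S(a_j)$. Since $\sigma_1\sigma_2\ge\det R=\tilde A^{-4}$, all $m_j\in S(a_j)$ satisfy

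$$\sum_jQ(m_j)\ge\lambda\sum_j\int\sigma_jm_j^2\ge2\lambda\int\tilde A^{-2}|m_1m_2|\ge2\lambda\Big(\int|m_1m_2|^{1/3}\Big)^3 .$$

Th$\!$us $\lambda\le M(a_1,a_2)\le\Lambda$, and (4.3) is optimal. By scaling, no column of volume less than $1$ has load at least $\Lambda$.

If $\lambda=\Lambda$, the pair $(a_1,a_2)$ is maximizing, and we may insert its minimizer. Equality gives $\sigma_1\sigma_2=\det R$, $\tilde A=A$ and $\sigma_j=\rho_j$. Since also $\sigma_1+\sigma_2=\operatorname{tr}R$, every optimal column has the same principal stiffnesses as one of the columns (4.3).

*Step 3. The zeros are interior.* Suppose $a_1=0$; the remaining possibilities are symmetric. Replace $\rho_1$ on $(0,\tau)$ by $(\Lambda\tau^2)^{-1}$. For $y\in S(\tau)$ and small $\tau$,

$$\int_0^\tau y'^2-y(0)^2\ge(1-\tau)\int_0^\tau y'^2\ge\tau^{-2}\int_0^\tau y^2 .$$

The rest of $y$, extended by zero, lies in $S(0)$. So the load is still at least $\Lambda$.

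Near $0$ we have $\rho_1\le Cx^{-5/3}$, and $A$ is comparable to $x^{1/3}$ or to $x^{2/3}$. The new area is $A(\Lambda\tau^2\rho_1)^{1/4}$. The volume of $(0,\tau)$ has therefore been multiplied by $O(\tau^{1/12})$, which contradicts Step 2.

*Step 4. The zeros are distinct.* Let $\zeta\in C_c^\infty(0,1)$ be constant near each $a_j$. Put

$$m_j^\tau(x)=m_j(x+\tau\zeta(x)),\qquad\rho_j^\tau=-(m_j^\tau)''/(\Lambda m_j^\tau).$$

For small $\tau$ these compliances are positive, and (4.4) holds for them with $\nu=\Lambda$ and the shifted zeros. Near the $a_j$ they are translates of $\rho_j$, near the ends they are unchanged, and elsewhere they depend smoothly on $\tau$.

Suppose $a_1=a_2=a$. Then $m_1=m_2$ by uniqueness, and $A$ is comparable to $|x-a|^{2/3}$ near $a$. Take $\zeta(a)=1$ and $A_\tau=(\rho_1^\tau)^{-1/2}$. The column $\operatorname{diag}(A_\tau^2,A_{-\tau}^2)$ has load at least $\Lambda$ and volume

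$$\tfrac12\int(A_\tau+A_{-\tau})-\tfrac12\int\big(\sqrt{A_\tau}-\sqrt{A_{-\tau}}\big)^2 .$$

The substitution $x\mapsto x+\tau\zeta(x)$ shows that $\int A_\tau$ is smooth in $\tau$, so the first term is $1+O(\tau^2)$. On an interval about $a-\tau$ of length proportional to $|\tau|$, the two square roots differ by at least a multiple of $|\tau|^{1/3}$. The last integral is therefore at least a multiple of $|\tau|^{5/3}$. Hence the volume is less than $1$ for small $\tau\ne0$, a contradiction.

*Step 5. Every optimum has fixed principal planes.* The volume $\int(\rho_1^\tau\rho_2^\tau)^{-1/4}$ is least at $\tau=0$. Differentiating after the same substitution and using (4.2), we get

$$0=\int\Big(-2A\zeta'+\frac{\zeta''}{4\Lambda}\sum_jm_jm_j'\Big)=-\frac1{4\Lambda}\int\big(m_1'^2+m_2'^2+6\Lambda A\big)\zeta' .$$

Hence $m_1'^2+m_2'^2+6\Lambda A$ is constant. As $a_1\ne a_2$, it follows that $|m_j'|$ is continuous at $a_j$. Thus

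$$f=m_1\operatorname{sgn}(a_1-x),\qquad g=m_2\operatorname{sgn}(a_2-x)$$

belong to $W^{2,1}$. They satisfy the hypotheses of Lemma 2.2 with

$$\rho=\frac{\rho_1+\rho_2}2,\qquad F=\frac{\rho_1-\rho_2}2=\frac{A(g^2-f^2)}{2f^2g^2},\qquad c=|F|.$$

By that lemma and Step 2, every optimal column is a rigid rotation of one of the columns (4.3).

Finally, $f=g$ on an end interval would imply $a_1=a_2$, by uniqueness for the initial value problem of (4.2). So $(x_0,x_1)=(0,1)$, and $\xi$ is the only interior point where $m_1=m_2$. A triangle is equilateral precisely when its inertia tensor is scalar. Mutually similar sections would have a constant ratio of principal stiffnesses, which (4.3) does not have. □

**Remark 4.2.** Theorem 4.1 also holds for elliptic sections, with "circular" in place of "equilateral", since only the normalizing constant changes. The optimal column has two knife edges in perpendicular planes, near which its width is unbounded. Like the designs of [10], it is an ideal object of the rod model.

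We have not proved that the maximizing pair $\{a_1,a_2\}$ is unique. Nor do we know whether Theorem 3.2 extends to all ratios $b_1/b_2$, or whether twisting helps for CC when the sections are optimized as well.
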